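\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\Lap}{\bm{\mathcal{L}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Linear Convergence for Censored, Quantized, and Generalized Group ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ben Issaid, Elgabli, Park, Bennis and Debbah that \emph{Censored and Quantized Generalized Group ADMM} (CQ-GGADMM) converges linearly for smooth and strongly convex local costs. We observe the algorithm halfway through an iteration. At that instant, up to the communication error, the dual error is a function of the current primal error alone: a gradient difference plus a skew-symmetric linear term. The skew term drops out of the one inner product that matters, and the rate follows by expanding a single square. The proof holds for every penalty parameter and every realization of the quantizer, and it improves the original rate. The same identity also yields the convergence theorem for merely convex costs.
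\end{abstract}

\section{Introduction}

Workers that train a common model without a server must exchange their local models many times, and these exchanges often dominate the cost of training. Group ADMM (GADMM) lowers this cost by letting two groups of workers on a chain take turns~\cite{gadmm}. Ben Issaid \emph{et al.}~\cite{source} extended it to connected bipartite graphs and combined it with quantization~\cite{qgadmm} and with the censoring of small updates~\cite{coca}. Their main result, \cite[Theorem~2]{source}, is that the resulting algorithm, CQ-GGADMM, converges linearly when the local costs are smooth and strongly convex.

With exact messages, the algorithm is a two-block ADMM, a use of bipartiteness that goes back to Mota \emph{et al.}~\cite{mota}. Three lines of earlier work therefore bear on its rate.

\paragraph{Primal-Dual Energy Estimates}
The closest proofs are those of Deng and Yin~\cite{dengyin} and of Lin, Ma and Zhang~\cite[Theorem~3.2]{lmz}, which treat error-free ADMM when all blocks are smooth and strongly convex. Shi \emph{et al.}~\cite{shi} brought this method to decentralized ADMM, Liu \emph{et al.}~\cite{coca} added censoring, and \cite{source} adapted the latter proof to alternating groups. The method first derives a descent inequality for an energy with a primal and a dual part. It then bounds the dual error by two consecutive primal iterates, and finally balances the weights so that both parts contract. In \cite{source}, this takes seven auxiliary parameters and an upper bound on the penalty.

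\paragraph{Contractive Splitting}
ADMM is Douglas--Rachford splitting applied to the dual problem~\cite{gabay}. This gives a short proof of a linear rate when one of the two reflections is a strict contraction~\cite{lions,giselsson}. The usual hypothesis for that is full row rank of one constraint block, which holds here only when the graph is a star. Ma, Li and Giannakis~\cite{ma} adapt the approach to a different decentralized splitting, which uses auxiliary variables.

\paragraph{Proximal Point Methods}
Eckstein and Bertsekas~\cite{eb} showed that Douglas--Rachford splitting is a proximal point iteration in one variable and tolerates summable errors; see \cite{liang} for rates with errors. Such an iteration converges linearly under a regularity condition on the underlying operator~\cite{rock}, which has to be verified for the problem at hand.

From the last line of work we take the choice of energy, which is the Douglas--Rachford energy written in node variables, and the expansion of a square as in~\cite{rock}. Regrouping the steps of ADMM is a known device~\cite{yanyin}, and so is the use of monotone-plus-skew operators~\cite{bac}. What we add is an explicit formula, \eqref{eq:b} below, for the state in terms of the models held at the same instant. It supplies the descent inequality and the regularity condition together. We are not aware of an earlier proof along these lines. Our contributions are the following.
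\begin{itemize}
\item We reduce CQ-GGADMM to two identities (\textbf{Lemma~\ref{lem}}).
\item We deduce the linear rate (\textbf{Theorem~\ref{thm2}}). The energy has one term, so there are no weights to balance, no lagged iterate to estimate, and no edge variables. The whole proof is in Appendices~\ref{app:lem} and~\ref{app:thm2}, and it invokes no convergence result.
\item The conclusion is stronger than that of \cite{source}. It holds for all penalties, on every sample path, and with a better rate (Section~\ref{sec:comp}).
\item We recover the convex case, \cite[Theorem~1]{source}, from the same lemma (\textbf{Theorem~\ref{thm1}}).
\end{itemize}

Sections~\ref{sec:prob} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} states the results, and Section~\ref{sec:comp} checks that they contain the original theorem. All proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:prob}

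Each of $N\ge2$ workers holds a cost $f_n:\mathbb{R}^d\to\mathbb{R}$. Together they solve
\begin{align}
\textbf{(P1)}\quad \min_{\bm{\Theta}\in\mathbb{R}^d}\ \sum_{n=1}^N f_n(\bm{\Theta})
\end{align}
by communicating along the edges $\mathcal{E}$ of a graph $\mathcal{G}$. Worker $n$ has neighbor set $\mathcal{N}_n$ and degree $d_n$.

\textbf{Assumption 1.} $\mathcal{G}$ is connected, and every edge $(n,m)$ joins a \emph{head} $n\in\mathcal{H}$ to a \emph{tail} $m\in\mathcal{T}$, where $\mathcal{H}$ and $\mathcal{T}$ partition the workers.

A vector without a worker index stacks the $N$ local vectors, heads first, and $f(\bt)=\sum_n f_n(\bt_n)$. An $N\times N$ matrix acts on such vectors blockwise. Let $\bm{H}$ and $\bm{T}=\bm{I}-\bm{H}$ be the coordinate projections onto the heads and the tails. Let $\bm{D}$ be the degree matrix and $\bm{B}$ the bi-adjacency matrix, and put
\begin{align}
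\bm{A}=\begin{bmatrix}\bm{0}&\bm{B}\\ \bm{B}^T&\bm{0}\end{bmatrix},\qquad
\bm{S}=\begin{bmatrix}\bm{0}&-\bm{B}\\ \bm{B}^T&\bm{0}\end{bmatrix}.
\end{align}
The matrix $\bm{S}$ is skew-symmetric, and its operator norm is $\sigma=\sigma_{\max}(\bm{B})$. The Laplacian $\Lap=\bm{D}-\bm{A}$ has range $\mathcal{Z}=\{\bv:\sum_n\bv_n=\bm{0}\}$. We write $\lambda_2$ for its smallest positive eigenvalue and $\Lap^\dagger$ for its pseudoinverse.

\section{Censored Quantized Generalized Group ADMM}\label{sec:alg}

In the algorithm of \cite{source}, worker $n$ keeps a model $\bt_n^k$, its last transmitted model $\hbt_n^k$, and a dual variable $\ba_n^k$. Fix a penalty $\rho>0$ and deterministic initial values with $\ba^0\in\mathcal{Z}$, for instance $\ba^0=\bm{0}$. This is the initialization required in \cite{source}: the signed incidence matrix used there satisfies $\bm{M}_-\bm{M}_-^T=2\Lap$, so its column space is $\mathcal{Z}$. Iteration $k+1$ has three steps.
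\begin{itemize}
\item[(1)] Each head $n$ takes for $\bt_n^{k+1}$ the minimizer over $\bv$ of
\begin{align}\label{eq:head}
f_n(\bv)+\Big\langle\bv,\ba_n^k-\rho\!\sum_{m\in\mathcal{N}_n}\!\hbt_m^k\Big\rangle+\frac{\rho d_n}{2}\|\bv\|^2 .
\end{align}
\item[(2)] Each tail $m$ takes for $\bt_m^{k+1}$ the minimizer of
\begin{align}\label{eq:tail}
f_m(\bv)+\Big\langle\bv,\ba_m^k-\rho\!\sum_{n\in\mathcal{N}_m}\!\hbt_n^{k+1}\Big\rangle+\frac{\rho d_m}{2}\|\bv\|^2 .
\end{align}
\item[(3)] The dual variables become
\begin{align}\label{eq:dual}
\ba^{k+1}=\ba^k+\rho\Lap\hbt^{k+1}.
\end{align}
\end{itemize}

As soon as $\bt_n^k$ is computed, it is quantized to $\hat{\bm{Q}}_n^k$ by rounding each coordinate at random to one of the two adjacent points of a grid with spacing $\Delta_n^k$. The number of bits is chosen so that $\Delta_n^k\le\Delta^0\omega^k$. If $\|\hat{\bm{Q}}_n^k-\hbt_n^{k-1}\|\ge\tau_0\xi^k$, the worker transmits and $\hbt_n^k=\hat{\bm{Q}}_n^k$. Otherwise it is censored and $\hbt_n^k=\hbt_n^{k-1}$. Here $\Delta^0$, $\tau_0$ and $\omega,\xi\in(0,1)$ are fixed parameters.

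Rounding moves each coordinate by at most $\Delta_n^k$, and $\|\hat{\bm{Q}}_n^k-\hbt_n^k\|\le\tau_0\xi^k$ whether or not the worker transmits. Hence, in every realization, the error $\beps^k=\bt^k-\hbt^k$ obeys
\begin{align}\label{eq:err}
\|\beps_n^k\|\le(\sqrt{d}\,\Delta^0+\tau_0)\,\psi^k,\qquad k\ge1,
\end{align}
where $\psi=\max\{\xi,\omega\}$. We use nothing else about quantization or censoring. Below, all constants, including those in $O(\cdot)$, are independent of $k$ and of the realization.

\section{Convergence Analysis}\label{sec:conv}

The remaining assumptions are those of \cite{source}, with the same numbering.

\noindent\textbf{Assumption 2.} \textbf{(P1)} has a minimizer $\bm{\Theta}^\star$.

\noindent\textbf{Assumption 3.} Every $f_n$ is convex.

\noindent\textbf{Assumption 4.} Every $f_n$ is strongly convex with parameter at least $\mu>0$, so that\footnote{This is the usual definition and the one used in the proof in \cite{source}. The inequality displayed with the assumption there follows from it by Cauchy--Schwarz.}
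\begin{align}
\ip{\nabla f(\bv)-\nabla f(\bw)}{\bv-\bw}\ge\mu\|\bv-\bw\|^2 .
\end{align}
\textbf{Assumption 5.} Every $\nabla f_n$ is $L$-Lipschitz.

Let $\bt^\star$ consist of $N$ copies of $\bm{\Theta}^\star$. For finite convex costs, optimality means $\bm{0}\in\sum_n\partial f_n(\bm{\Theta}^\star)$. We can therefore fix $\ba^\star$ with
\begin{align}\label{eq:opt}
\ba^\star\in\mathcal{Z},\qquad -\ba^\star\in\partial f(\bt^\star).
\end{align}

We stop the clock between steps (1) and (2), when the heads have moved and the tails have not. At that instant, define
\begin{align}
\bx^k&=\bm{H}\hbt^{k+1}+\bm{T}\hbt^k-\bt^\star,\label{eq:x}\\
\be^k&=\bm{H}\beps^{k+1}+\bm{T}\beps^k,\\
\bp^k&=\ba^\star-\ba^k-\rho\Lap\bm{H}\bx^k.\label{eq:p}
\end{align}
Thus $\bx^k$ is the error of the transmitted models, $\be^k=O(\psi^k)$ is the communication error, and $\bp^k$ is the dual error once the heads' share of \eqref{eq:dual} has been applied. Every term of \eqref{eq:p} lies in $\mathcal{Z}$, so $\bp^k\in\mathcal{Z}$. Our energy is
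\begin{align}
V^k=\ip{\bp^k}{\Lap^\dagger\bp^k}.
\end{align}
Since $\bm{H}\bt^1$ is determined by the initial values, \eqref{eq:err} gives $V^0=O(1)$. The following lemma describes the algorithm in these variables.

\begin{lemma}\label{lem}
Under Assumptions 1--3, for every $k\ge1$ there is $\bg^k\in\partial f(\bt^\star+\bx^k+\be^k)+\ba^\star$ such that
\begin{align}
\bp^{k-1}&=\bp^k+\rho\Lap\bx^k,\label{eq:a}\\
\bp^k&=\bg^k+\rho\bm{S}\bx^k+\rho\bm{D}\be^k.\label{eq:b}
\end{align}
Consequently,
\begin{align}\label{eq:c}
V^{k-1}=V^k+2\rho\ip{\bp^k}{\bx^k}+\rho^2\ip{\bx^k}{\Lap\bx^k}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

With $\be^k=\bm{0}$ and without the term in $\bm{S}$, \eqref{eq:a}--\eqref{eq:b} would be the method of multipliers, or equally an implicit step of a zero-gradient-sum flow~\cite{lutang}. The alternation between the two groups thus amounts to one skew-symmetric term.

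We first state the result for convex costs. As in \cite{source}, the primal residual on an edge is $\bm{r}_{n,m}^k=\bt_n^k-\bt_m^k$, and the dual residual at a head is $\bm{s}_n^k=\rho\sum_{m\in\mathcal{N}_n}(\hbt_m^k-\hbt_m^{k-1})$.

\begin{theorem}\label{thm1}
Let Assumptions 1--3 hold, $\ba^0\in\mathcal{Z}$ and $\rho>0$. As $k\to\infty$, the following tend to zero, both in every realization and in expectation:
\begin{enumerate}
\item[$(i)$] $\|\bm{r}_{n,m}^k\|^2$, for each $(n,m)\in\mathcal{E}$;
\item[$(ii)$] $\|\bm{s}_n^k\|^2$, for each $n\in\mathcal{H}$;
\item[$(iii)$] $|f(\bt^k)-f(\bt^\star)|$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm1}.
\end{proof}

We now come to the main theorem, whose proof does not use Theorem~\ref{thm1}.

\begin{theorem}\label{thm2}
Let Assumptions 1, 2, 4 and 5 hold and $\ba^0\in\mathcal{Z}$. Take any $\rho>0$ and any $\kappa$ with
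\begin{align}\label{eq:kappa}
0<\kappa<\kappa_\rho:=\frac{2\rho\mu\lambda_2}{(L+\rho\sigma)^2},
\end{align}
and put $\delta_2=\max\{(1+\kappa)^{-1},\psi^2\}$. There is a constant $K$ such that, for all $k\ge1$,
\begin{align}\label{eq:rate}
\|\bt^k-\bt^\star\|^2+\|\ba^k-\ba^\star\|^2\le K\delta_2^{\,k}
\end{align}
in every realization, and hence in expectation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm2}. With exact messages, the argument reduces to the following. By \eqref{eq:b} and skew-symmetry, $\ip{\bp^k}{\bx^k}\ge\mu\|\bx^k\|^2$ and $\|\bp^k\|\le(L+\rho\sigma)\|\bx^k\|$. So \eqref{eq:c} gives
\[
V^{k-1}-V^k\ge2\rho\mu\|\bx^k\|^2\ge\frac{\kappa_\rho}{\lambda_2}\|\bp^k\|^2\ge\kappa_\rho V^k.
\]
The appendix carries the error $\be^k$ through this line.
\end{proof}

\section{Comparison of Rates}\label{sec:comp}

\subsection{The Original Statement}
Theorem~2 of \cite{source} asserts, for sufficiently small $\kappa$ and $\rho$, that the mean square error of $(\bt^k,\bm{\beta}^k)$ decays at rate $(1+\delta_2)/2$, where $\bm{\beta}^k=\bm{M}_-^\dagger\ba^k$. We have $\delta_2<(1+\delta_2)/2$ and $\|\bm{\beta}^k-\bm{\beta}^\star\|^2\le\|\ba^k-\ba^\star\|^2/(2\lambda_2)$, so \eqref{eq:rate} implies this conclusion.

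It remains to compare the admissible parameters. In our notation, the condition imposed in the proof in \cite{source} is
\begin{align}\label{eq:their}
\mu\rho\ge c\kappa+\big[b_2+a\kappa+(1+\kappa)(b_1+a\kappa)\big]\rho^2,
\end{align}
where $b_1,b_2>0$, $c=2\eta L^2/\lambda_2$ and $a=4\eta\sigma^2/((\eta-1)\lambda_2)$ for some $\eta>1$. Dropping positive terms and applying Cauchy--Schwarz, we find
\[
\mu\rho\ge\frac{2\kappa}{\lambda_2}\Big(\eta L^2+\frac{\eta}{\eta-1}\rho^2\sigma^2\Big)\ge\frac{2\kappa}{\lambda_2}(L+\rho\sigma)^2 .
\]
This says that $\kappa\le\kappa_\rho/4$. Every pair $(\kappa,\rho)$ allowed by \eqref{eq:their} is therefore covered by \eqref{eq:kappa}.

\subsection{Two Workers}
Take one edge, $d=1$ and $f_1(v)=f_2(v)=\mu v^2/2$, so that $\kappa_\rho=4\rho\mu/(\mu+\rho)^2$. Here $\bm{S}^2=-\bm{I}$, and every $\bp\in\mathcal{Z}$ satisfies $\Lap\bp=2\bp$ and $\Lap\bm{S}\bp=\bm{0}$. Solving \eqref{eq:b} for $\bx^k$ and substituting in \eqref{eq:a} gives
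\[
\bp^k=q\,\bp^{k-1}+O(\psi^k),\qquad q=\frac{\mu^2+\rho^2}{(\mu+\rho)^2}=1-\frac{\kappa_\rho}{2},
\]
with an error bound independent of the initial values. If $q>\psi$ and $\ba^0$ is large, then $\bp^k/q^k$ has a nonzero limit, and $V^k$ decays at rate exactly $(1-\kappa_\rho/2)^2$. This agrees with $(1+\kappa_\rho)^{-1}$ to first order in $\kappa_\rho$, so the constant $2$ in \eqref{eq:kappa} cannot be increased. Moreover, $q\to1$ as $\rho\to0$. A ``sufficiently small'' $\kappa$ must therefore depend on $\rho$, as it does in both \eqref{eq:kappa} and \eqref{eq:their}.

\section{Conclusions}

Observed between the head and tail updates, CQ-GGADMM is an inexact method of multipliers in which a skew-symmetric matrix has been added to the gradient. This matrix leaves the strong monotonicity constant $\mu$ unchanged and raises the Lipschitz constant from $L$ to at most $L+\rho\sigma$. Linear convergence for every penalty then follows from one energy identity, with censoring and quantization entering through a single error term.

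\section{Appendices}

\subsection{Basic facts}\label{app:basic}
We have $\ip{\bv}{\Lap\bv}=\sum_{(n,m)\in\mathcal{E}}\|\bv_n-\bv_m\|^2$. Since $\mathcal{G}$ is connected, the kernel of $\Lap$ consists of the vectors with equal blocks, and its range is their orthogonal complement $\mathcal{Z}$. Diagonalizing $\Lap$ and using $\bp^k\in\mathcal{Z}$, we get $\Lap\Lap^\dagger\bp^k=\bp^k$ and
\begin{align}\label{eq:norm}
\lambda_2V^k\le\|\bp^k\|^2\le\|\Lap\|\,V^k.
\end{align}
For Theorem~\ref{thm1} only, we also use the monotonicity of the subdifferential of a convex function, and the implication
\begin{align}\label{eq:acute}
\ip{\bv}{\bw}\ge0\ \Longrightarrow\ \max\{\|\bv\|,\|\bw\|\}\le\|\bv+\bw\|.
\end{align}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}
By \eqref{eq:x},
\begin{align}\label{eq:back}
\hbt^k-\bt^\star=\bm{H}\bx^{k-1}+\bm{T}\bx^k.
\end{align}
Since $\Lap\bt^\star=\bm{0}$, \eqref{eq:p} and \eqref{eq:dual} give
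\[
\bp^{k-1}-\bp^k=\rho\Lap\big(\hbt^k-\bt^\star+\bm{H}\bx^k-\bm{H}\bx^{k-1}\big)=\rho\Lap\bx^k,
\]
which is \eqref{eq:a}. Expanding the quadratic form of $\Lap^\dagger$ at $\bp^k+\rho\Lap\bx^k$ gives \eqref{eq:c}.

The block of $\bt^\star+\bx^k+\be^k$ is $\bt_n^{k+1}$ at a head $n$ and $\bt_m^k$ at a tail $m$. Write the optimality condition of \eqref{eq:head} for $\bt_n^{k+1}$, and that of \eqref{eq:tail} for $\bt_m^k$, using \eqref{eq:dual} to eliminate $\ba_m^{k-1}$ from the latter. They state that $\bg^k-\ba^\star\in\partial f(\bt^\star+\bx^k+\be^k)$ for
\begin{align*}
\bg_n^k&=\ba_n^\star-\ba_n^k-\rho d_n(\bx_n^k+\be_n^k)+\rho\textstyle\sum_{j\in\mathcal{N}_n}\bx_j^k,\\
\bg_m^k&=\ba_m^\star-\ba_m^k-\rho d_m\be_m^k.
\end{align*}
The blocks of \eqref{eq:p} are
\begin{align*}
\bp_n^k&=\ba_n^\star-\ba_n^k-\rho d_n\bx_n^k,\\
\bp_m^k&=\ba_m^\star-\ba_m^k+\rho\textstyle\sum_{j\in\mathcal{N}_m}\bx_j^k.
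\end{align*}
Subtracting the first pair from the second gives \eqref{eq:b}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}\label{app:thm1}
Put $\bu^k=\bx^k+\be^k$. By \eqref{eq:opt} and monotonicity, $\ip{\bg_n^k}{\bu_n^k}\ge0$ for every worker $n$. Since $\Lap+\bm{S}=\bm{D}-2\bm{A}\bm{T}$, \eqref{eq:a} and \eqref{eq:b} give
\begin{align}\label{eq:tri}
\bg^k+\rho\bm{D}\bu^k=\bp^{k-1}+2\rho\bm{A}\bm{T}\bx^k.
\end{align}
The last term vanishes at the tails and depends only on the tail blocks of $\bx^k$. Apply \eqref{eq:acute} to \eqref{eq:tri}, first at the tails and then at the heads. It follows that $\bg^k$, $\bu^k$ and $\bx^k$ are $O(1+\|\bp^{k-1}\|)$, and so $O(1+V^{k-1})$ by \eqref{eq:norm}.

By \eqref{eq:b} and skew-symmetry,
\[
\ip{\bp^k}{\bx^k}=\ip{\bg^k}{\bu^k}+\ip{\be^k}{\rho\bm{D}\bx^k-\bg^k}.
\]
Set $G^k=2\rho\ip{\bg^k}{\bu^k}+\rho^2\ip{\bx^k}{\Lap\bx^k}\ge0$. Then \eqref{eq:c} yields, for a constant $K_0$,
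\begin{align}\label{eq:fejer}
V^k+G^k\le V^{k-1}+K_0\psi^k(1+V^{k-1}).
\end{align}
Hence $1+V^k\le(1+V^0)\prod_{j\ge1}(1+K_0\psi^j)=O(1)$, and all iterates are $O(1)$. Summing \eqref{eq:fejer} now gives $\sum_kG^k<\infty$. Therefore $\ip{\bg_n^k}{\bu_n^k}\to0$ for each worker, and $\bx_n^k-\bx_m^k\to\bm{0}$ on each edge.

At a tail $m$, subtracting two consecutive instances of \eqref{eq:tri} and using \eqref{eq:a} gives
\[
(\bg_m^{k+1}-\bg_m^k)+\rho d_m(\bu_m^{k+1}-\bu_m^k)=-\rho(\Lap\bx^k)_m\to\bm{0}.
\]
By monotonicity and \eqref{eq:acute}, $\bu_m^{k+1}-\bu_m^k\to\bm{0}$. Since $\bu^k-\bx^k\to\bm{0}$, we obtain
\begin{align*}
\bm{r}_{n,m}^{k+1}&=(\bu_n^k-\bu_m^k)-(\bu_m^{k+1}-\bu_m^k)\to\bm{0},\\
\bm{s}_n^{k+1}&=\rho\textstyle\sum_{m\in\mathcal{N}_n}(\bx_m^{k+1}-\bx_m^k)\to\bm{0}.
\end{align*}

The subgradient inequalities at $\bm{\Theta}^\star$ and at $\bm{\Theta}^\star+\bu_n^k$ give
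\[
0\le f_n(\bm{\Theta}^\star+\bu_n^k)-f_n(\bm{\Theta}^\star)+\ip{\ba_n^\star}{\bu_n^k}\le\ip{\bg_n^k}{\bu_n^k}.
\]
The right side tends to zero for each $n$ separately. We may thus shift the index back at the heads and sum over $n$, obtaining $f(\bt^k)-f(\bt^\star)+\ip{\ba^\star}{\bt^k-\bt^\star}\to0$. As $\ba^\star\in\mathcal{Z}$, the inner product equals $\ip{\Lap^\dagger\ba^\star}{\Lap\bt^k}$, which tends to zero with the primal residuals.

This proves $(i)$--$(iii)$ in every realization. The iterates stay in a deterministic ball and $f$ is continuous, so the expectations tend to zero by bounded convergence. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}\label{app:thm2}
Let $k\ge1$, $t=\|\bx^k\|$ and $\varepsilon=(L+\rho\|\bm{D}\|)\|\be^k\|=O(\psi^k)$. By \eqref{eq:b}, \eqref{eq:opt} and Assumption~5, $\bp^k$ lies within distance $\varepsilon$ of
\[
\nabla f(\bt^\star+\bx^k)-\nabla f(\bt^\star)+\rho\bm{S}\bx^k.
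\]
Since $\ip{\bm{S}\bx^k}{\bx^k}=0$, Assumptions 4 and 5 give
\begin{align}\label{eq:two}
\ip{\bp^k}{\bx^k}\ge\mu t^2-\varepsilon t,\qquad\|\bp^k\|\le(L+\rho\sigma)t+\varepsilon.
\end{align}
Fix $\kappa'\in(\kappa,\kappa_\rho)$. By \eqref{eq:c}, \eqref{eq:norm} and \eqref{eq:two},
\begin{align*}
&(1+\kappa')V^k-V^{k-1}\\
&\qquad\le\frac{\kappa'}{\lambda_2}\big((L+\rho\sigma)t+\varepsilon\big)^2-2\rho(\mu t^2-\varepsilon t).
\end{align*}
The right side has the form $-K_1t^2+K_2t\varepsilon+K_3\varepsilon^2$ with constant coefficients, and $K_1=2\rho\mu(1-\kappa'/\kappa_\rho)>0$. It is therefore at most $(K_3+K_2^2/(4K_1))\,\varepsilon^2$, so
\begin{align}
(1+\kappa')V^k\le V^{k-1}+O(\psi^{2k}).
\end{align}
Divide by $(1+\kappa')\delta_2^{\,k}$, and use $\delta_2\ge(1+\kappa)^{-1}$ and $\delta_2\ge\psi^2$:
\[
\frac{V^k}{\delta_2^{\,k}}\le\frac{1+\kappa}{1+\kappa'}\cdot\frac{V^{k-1}}{\delta_2^{\,k-1}}+O(1).
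\]
The factor is less than one and $V^0=O(1)$, so $V^k=O(\delta_2^{\,k})$.

By \eqref{eq:norm}, $\|\bp^k\|^2=O(\delta_2^{\,k})$. The first inequality in \eqref{eq:two} gives $\mu\|\bx^k\|\le\|\bp^k\|+\varepsilon$, so $\|\bx^k\|^2=O(\delta_2^{\,k})$ too; for $k=0$ this holds by \eqref{eq:err}. Finally, by \eqref{eq:back} and \eqref{eq:p},
\begin{align*}
\bt^k-\bt^\star&=\bm{H}\bx^{k-1}+\bm{T}\bx^k+\beps^k,\\
\ba^k-\ba^\star&=-\bp^k-\rho\Lap\bm{H}\bx^k,
\end{align*}
and \eqref{eq:rate} follows. \hfill$\square$

\end{document}
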